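\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uq}{\underline{q}}
\newcommand{\ut}{\underline{t}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\yb}{\bar{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vcs}{V^{\mathrm{cs}}}
\newcommand{\Vp}{V^{\mathrm{pool}}}

\begin{document}

\title{Committed spend pricing when mean demand is private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bergemann and Deb (2025) show that a single committed spend contract maximizes the worst-case profit of a seller of $K$ cloud services who knows the buyer's mean total demand exactly. We remove this assumption from their model: the mean is private, and the seller has an arbitrary prior, or set of priors, over it. If the reciprocal of marginal utility is concave, as it is for power utility, a menu of committed spend contracts is robustly optimal. Larger commitments carry lower overage prices, and the largest prices overage at cost. For $K\geq2$, the condition on utility is also necessary for such menus to be optimal at all costs and priors. Without the condition, and with a single prior, we find the exact worst-case ratio of the best guarantee of these menus to the optimal guarantee. It is $\sup_{r>1}\frac{r-1}{(r+K-1)\ln r}$, which equals $1/2$ for two services and is asymptotic to $1/\ln K$.

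\medskip\noindent\textsc{Keywords:} Robust Mechanism Design, Sequential Screening, Nonlinear Pricing, Committed Spend, Cloud Computing.

\medskip\noindent\textsc{JEL Classification:} D42, D82, D86.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Results}

A customer who signs a committed spend contract with a cloud provider pays for an allowance of usage before he knows what he will need. He later divides the allowance among services as he likes, and pays an overage price for anything beyond it. \citet{BD} give a foundation for this contract. In their model, a buyer with realized type $\theta$ values a bundle $q$ of $K$ services at $\sum_i\theta_iu(q_i)$, and at the time of contracting he privately knows the distribution of $\theta$. The seller knows only his mean total demand $\lambda=\E[\theta_1+\dots+\theta_K]$. Their main theorem says that one committed spend contract, with overage priced at cost, maximizes her worst-case profit.

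The theorem assumes that the seller knows the $\lambda$ of the particular buyer she faces. She then has no need to distinguish large customers from small ones, and flexibility costs her nothing. If $\lambda$ is private, she will want to offer commitments of different sizes, and flexibility may interfere. A large customer can take a small commitment, concentrate it on the services he turns out to need, and rely on overage when demand is high. Since the seller does not know how volatile or unbalanced his demand is, she does not know how attractive this is to him.

\medskip

We let $\lambda$ be private and give the seller an arbitrary set of priors over it. As in \citet{BD}, she knows nothing else about the buyer's distribution. We obtain three results.

First, if $1/u'$ is concave, a menu of committed spend contracts is robustly optimal among all mechanisms, for every set of priors (Theorem~\ref{thm:main}). With a single prior the menu is explicit, and the prior need not be regular. The overage price falls with the size of the commitment. It is chosen so that neither volatility nor imbalance ever leads a buyer to commit to less. The same theorem gives an optimal mechanism for every $u$, in which only the largest contract is flexible. When $\lambda$ is known, this is the theorem of \citet{BD}.

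Second, the condition is exact. If $K\geq2$ and $1/u'$ is not concave, there are a cost and a two-point prior at which committed spend menus are strictly suboptimal, as is every menu of tariffs that depend only on total usage (Theorem~\ref{thm:converse}).

Third, we determine how much can be lost. With a single prior and any $u$ in the model, the supremum of the guarantees of committed spend menus is at least the fraction
\begin{equation}\label{eq:gamma}
\gamma_K:=\sup_{r>1}\frac{r-1}{(r+K-1)\ln r}
\end{equation}
of the optimal guarantee, and for every $K$ this constant is the best possible (Theorem~\ref{thm:ratio}).

\subsection{Related Literature}

We draw on work on robust mechanism design, on sequential screening and nonlinear pricing, and on the value of flexibility.

\medskip

The closest paper is \citet{BD}. We take from it the model, the idea of bounding profit by a buyer who is certain that he values all services equally, and the observation that overage at cost leaves profit unchanged. Perfectly correlated values also serve as worst cases in the static problems of \citet{CZ} and \citet{DR}, which follow \citet{Carroll} in using a worst-case criterion to solve multidimensional screening problems. \citet{CFMM} and \citet{BHM} study robust nonlinear pricing of one good. \citet{Sang} studies robust sequential screening with unit demand. His seller knows the buyer's initial expected value and the distribution of final values, and he gives conditions under which one refund contract is optimal, with an extension to small ambiguity about the expected value. In our model the dispersion of expected values is unrestricted, the distribution of final values is unknown, and there are several divisible goods.

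\medskip

In the Bayesian literature that begins with \citet{CL}, the seller knows how the buyer learns. \citet{BW} consider one service with power utility and a regular, stochastically ordered family of demand distributions. They implement the optimum by committed spend contracts in which larger commitments earn lower usage prices. We obtain that pattern with several services and with no ordering or knowledge of the distributions. Our upper bound on profit is the value of a static problem of the kind solved by \citet{MuR} and \citet{MaR}, which we write increment by increment as in \citet{Wilson}. That step is standard. Our contribution is to determine when, and how closely, flexible contracts attain the bound.

\medskip

For smooth $u$, concavity of $1/u'$ says that absolute prudence is at least twice absolute risk aversion. This condition is known to govern the effect of future information and flexibility on the marginal value of a resource; see \citet{GJT} and \citet{Gollier}. Lemma~\ref{lem:upgrade} is a state-by-state comparison of that kind which also covers overage charges. The proof of Theorem~\ref{thm:ratio} uses two familiar devices: a randomly shifted geometric grid, as in \citet{GK}, and a prior that balances revenue across widely separated scales, as in \citet{HN}.

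\section{Model}\label{sec:model}

There are $K\geq1$ services. For a vector $x$ we write $|x|=x_1+\dots+x_K$. If a buyer of type $\theta\in\Theta:=[0,1]^K$ receives $q\in\R_+^K$ and pays $t$, his payoff is $\sum_i\theta_iu(q_i)-t$ and the seller's is $t-c|q|$, where $c>0$. Throughout, $u:\R_+\to\R_+$ is continuous, strictly increasing, strictly concave and differentiable on $(0,\infty)$, with $u(0)=0$, $u'(0+)=\infty$ and $u'(\infty)=0$.\footnote{\citet{BD} do not impose $u(0)=0$. When $\lambda$ is known this is a normalization, since it shifts all payments by $\lambda u(0)$.}

The buyer privately knows the distribution $F$ of his type. His \emph{mean demand} is $\lambda(F):=\E_F|\theta|$. The seller knows that it lies in a compact set $\Lambda\subseteq[0,K]$ with largest element $\lb>0$, and that it is drawn from some prior in a nonempty set $\mG\subseteq\Delta(\Lambda)$. Let $\mF:=\{F\in\Delta(\Theta):\lambda(F)\in\Lambda\}$.

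\medskip

Events occur in this order.
\begin{enumerate}
\item The seller commits to a mechanism $Q:\mF\times\Theta\to\R_+^K$, $T:\mF\times\Theta\to\R$.
\item The buyer observes $F$ and reports a distribution.
\item The buyer observes $\theta\sim F$ and reports a type.
\item The allocation and payment are carried out.
\end{enumerate}

Let $U(F',\theta';\theta):=\sum_i\theta_iu(Q_i(F',\theta'))-T(F',\theta')$. A mechanism is incentive compatible (IC) if, for all $F,F'\in\mF$ and $\theta,\theta'\in\Theta$,
\[
U(F,\theta;\theta)\geq U(F,\theta';\theta)
\quad\text{and}\quad
\E_F\,U(F,\theta;\theta)\geq\E_F\,U(F',\theta;\theta).
\]
It is individually rational (IR) if $\E_F\,U(F,\theta;\theta)\geq0$ for all $F\in\mF$. Let $\mM$ be the set of IC and IR mechanisms.

\medskip

The guarantee of a mechanism at mean demand $\lambda$, and its overall guarantee, are
\[
\Gamma(\lambda):=\inf_{F:\,\lambda(F)=\lambda}\E_F\big[T(F,\theta)-c|Q(F,\theta)|\big],
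\qquad
\Pi(Q,T):=\inf_{G\in\mG}\int\Gamma\,dG.
\]
If $\Gamma$ is not measurable, we use the upper integral. A mechanism in $\mM$ is \emph{robustly optimal} if it attains
\[
V:=\sup_{(Q,T)\in\mM}\Pi(Q,T).
\]
The problem of \citet{BD} is the case $\Lambda=\{\lambda\}$. Other cases are a known distribution of mean demands, $\mG=\{G\}$, and knowledge of only their average across customers. Random mechanisms would not raise $V$: as in Lemma~1 of \citet{BD}, replacing each random quantity by its certainty equivalent preserves incentives and weakly lowers cost.

\medskip

It is convenient to measure consumption in units of utility. We call $u(q_i)$ the \emph{level} of service $i$, and put
\[
h:=u^{-1},\qquad C(y):=cKh(y),\qquad S(\lambda):=\max_y\{\lambda y-C(y)\}.
\]
Thus $C(y)$ is the cost of supplying every service at level $y$. Its derivative increases continuously and strictly from $0$ to $\infty$, and we define $\yb$ by $C'(\yb)=\lb$. A buyer is \emph{certain of $\theta$} if $F$ is the point mass $\delta_\theta$. The \emph{balanced buyer} with mean $\lambda$ is certain of $(\lambda/K,\dots,\lambda/K)$. By concavity of $u$, he values any bundle of total size $Kh(y)$ at no more than $\lambda y$.

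\section{The optimality of committed spend menus}\label{sec:results}

A \emph{committed spend contract} $(\uq,\ut,p)\in\R_+\times\R_+\times\R_{++}$ lets the buyer, once he knows $\theta$, choose any $q$ with $|q|\geq\uq$ and pay $\ut+p(|q|-\uq)$. A \emph{committed spend menu} is the mechanism induced by a set of such contracts together with the option not to trade. Each $F$ is assigned an option that is best for it, and each $\theta$ a bundle that is best under that option. Such a mechanism is IC and IR. In the menus we construct, a buyer who is indifferent takes the largest commitment.

Our menus are built from a price for each increment in the level. A \emph{schedule} is a nondecreasing function $\sigma:[0,\yb]\to[0,\lb]$ with $\sigma\geq C'$. It defines one contract for each $y\in(0,\yb]$:
\begin{equation}\label{eq:menu}
\uq(y)=Kh(y),\qquad
\ut(y)=\int_0^y\sigma(z)\,dz,\qquad
p(y)=\frac{c\lb}{C'(y)}=\frac{\lb}{K}\,u'\!\left(\frac{\uq(y)}{K}\right).
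\end{equation}
We identify $y=0$ with no trade. The profit from a buyer who takes exactly the increments priced at $\lambda$ or less is
\[
\pi_\sigma(\lambda):=\int_0^{\yb}\big(\sigma(y)-C'(y)\big)\,\one\{\sigma(y)\leq\lambda\}\,dy.
\]

\begin{theorem}\label{thm:main}
For every $\Lambda$ and $\mG$,
\begin{equation}\label{eq:value}
V=\max_{\sigma}\ \inf_{G\in\mG}\int\pi_\sigma\,dG,
\end{equation}
where the maximum is over schedules and is attained. Let $\sigma^\star$ attain it.
\begin{enumerate}
\item[(i)] If $1/u'$ is concave, the committed spend menu \eqref{eq:menu} built from $\sigma^\star$ is robustly optimal.
\item[(ii)] For every $u$, it is robustly optimal to offer the contract \eqref{eq:menu} for $y=\yb$ and, for each $y<\yb$, the fixed bundle $(h(y),\dots,h(y))$ at price $\ut(y)$.
\end{enumerate}
If $\mG=\{G\}$, one can take $\sigma^\star(y)$ to be the largest maximizer in
\begin{equation}\label{eq:monopoly}
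M(y):=\max_{C'(y)\leq s\leq\lb}\big(s-C'(y)\big)\,G([s,\lb]),
\end{equation}
and $V=\int_0^{\yb}M(y)\,dy$.
\end{theorem}

When $\Lambda=\{\lambda\}$, we have $\sigma^\star\equiv\lambda$ and every buyer takes the contract $\yb$. Its terms are $\uq=Ku'^{-1}(cK/\lambda)$, $\ut=\lambda u(\uq/K)$ and $p=c$. Part (ii) is then Theorem~1 of \citet{BD}.

Part (i) is the main statement. It covers $u(q)=q^\alpha$ for all $\alpha\in(0,1)$. The overage price decreases to $c$ as the commitment grows, and it depends on the seller's information only through $\lb$.

As an example, let $u(q)=\sqrt q$ and let mean demand be uniform on $[0,\lb]$. Then $\sigma^\star(y)=\lb/2+cKy$, and the menu is
\[
\ut=\frac{\lb}{2}\sqrt{\frac{\uq}{K}}+\frac{c\,\uq}{2},\qquad
p=\frac{\lb}{2\sqrt{K\uq}},\qquad
0<\uq\leq\frac{\lb^2}{4c^2K}.
\]
A buyer who is certain of a type with $\lb/2<|\theta|<\sqrt K\|\theta\|_2\leq\lb$ commits as if he were balanced with mean $\sqrt K\|\theta\|_2$. He yields strictly more profit than he would if only fixed bundles were sold at the same prices. So the seller can strictly gain from offering flexibility, whereas in \citet{BD} the flexible contract and the fixed bundle always earn the same.

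\medskip

The overage prices in \eqref{eq:menu} work for every prior, and can therefore be high. If $\lb=K$, no type uses overage. Under further conditions, overage can be sold at the marginal price of commitment, $d\ut/d\uq$.

\begin{proposition}\label{prop:low}
Suppose that $1/u'$ is concave, that $\sigma^\star$ is continuous and strictly increasing with $\sigma^\star(0)>0$, and that $\pi_{\sigma^\star}$ is concave on $[\sigma^\star(0),\lb]$. Then the menu in Theorem~\ref{thm:main}(i) remains robustly optimal when $p(y)$ is lowered to $c\,\sigma^\star(y)/C'(y)$.
\end{proposition}

These conditions hold in the example, where the proposition halves the markup on overage.

\medskip

The limits of committed spend menus come from the freedom to move usage across services. Call a mechanism in $\mM$ \emph{pooled} if
\[
U(\delta_\theta,\theta;\theta)\geq\sum_i\theta_iu(q_i)-T(F',\theta')
\quad\text{whenever }\delta_\theta,F'\in\mF,\ \theta'\in\Theta\text{ and }|q|=|Q(F',\theta')|.
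\]
In other words, a buyer who is certain of his type would not gain from taking another outcome and redistributing its total quantity. Every menu of tariffs that depend only on total usage is pooled. Let $\Vcs$ and $\Vp$ be the suprema of $\Pi$ over committed spend menus and over pooled mechanisms. Then $\Vcs\leq\Vp\leq V$.

\begin{theorem}\label{thm:converse}
Let $K\geq2$ and suppose that $1/u'$ is not concave. There are a cost $c$ and a prior $G$ with two equally likely mean demands such that $\Vp<V$ when $\mG=\{G\}$. Hence, for $K\geq2$, a robustly optimal committed spend menu exists for all $c$, $\Lambda$ and $\mG$ if and only if $1/u'$ is concave.
\end{theorem}

\begin{theorem}\label{thm:ratio}
Let $K\geq1$, let $\gamma_K$ be given by \eqref{eq:gamma}, and suppose that the seller has a single prior, $\mG=\{G\}$.
\begin{enumerate}
\item[(i)] For all $u$, $c$ and $G$, we have $\Vcs\geq\gamma_KV$.
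\item[(ii)] For every $\varepsilon>0$ there are $u$, $c$ and a finitely supported $G$ with $\Vp<(\gamma_K+\varepsilon)V$.
\end{enumerate}
\end{theorem}

Since $\ln r\geq2(r-1)/(r+1)$, letting $r\downarrow1$ gives $\gamma_1=1$ and $\gamma_2=1/2$. Numerically, $\gamma_4\approx0.31$. For $K\geq2$ we have $\gamma_K\leq1/\ln K$. The bound is immediate for $r\geq K$, and for $r<K$ it holds because $(r-1)/\ln r$ is increasing. Taking $r=1+K\ln K$ then shows that $\gamma_K\ln K\to1$.

\section{The Proof of Theorem \ref{thm:main}}\label{sec:proof1}

There are three steps. We first bound the guarantee of any mechanism by some $\pi_\sigma$. We then show how a buyer can carry a consumption plan from a smaller commitment to a larger one. Finally, we use this to show that the menu \eqref{eq:menu} attains the bound.

\begin{lemma}\label{lem:upper}
For every mechanism in $\mM$ there is a schedule $\sigma$ with $\Gamma\leq\pi_\sigma$ on $\Lambda$.
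\end{lemma}

\begin{proof}
Let $v(\lambda)$ be the average of the $K$ levels received by the balanced buyer with mean $\lambda$, and let $t(\lambda)$ be his payment. Convexity of $h$ gives $\Gamma(\lambda)\leq t(\lambda)-C(v(\lambda))$. For $x\in[0,\lb]$ and $z\geq0$, define
\[
\widehat U(x):=\max\Big\{0,\ \sup_{\lambda'\in\Lambda}\big[xv(\lambda')-t(\lambda')\big]\Big\},
\qquad
s(z):=\inf\{\lambda'\in\Lambda:v(\lambda')>z\},
\]
with $s(z)=\lb$ if the set is empty. IR and the two IC constraints give $\widehat U(\lambda)=\lambda v(\lambda)-t(\lambda)$ on $\Lambda$. So $\widehat U$ is finite, nonnegative, nondecreasing and convex, with subgradient $v(\lambda')$ at each $\lambda'\in\Lambda$.

Fix $\lambda\in\Lambda$. If $s(z)<x<\lambda$, some $\lambda'<x$ has $v(\lambda')>z$, so the right derivative satisfies $\widehat U'_+(x)>z$. Also, $s(z)\leq\lambda$ for $z<v(\lambda)$. Therefore
\[
\widehat U(\lambda)\geq\int_0^\lambda\widehat U'_+(x)\,dx
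\geq\int_0^\lambda\!\!\int_0^{v(\lambda)}\one\{s(z)<x\}\,dz\,dx
=\int_0^{v(\lambda)}\big(\lambda-s(z)\big)\,dz.
\]
It follows that $\Gamma(\lambda)\leq\int_0^{v(\lambda)}(s(z)-C'(z))\,dz$.

The function $\sigma:=\max\{s,C'\}$ on $[0,\yb]$ is a schedule and does not depend on $\lambda$. Wherever the last integrand is positive, we have $C'(z)<s(z)\leq\lambda$, so $z<\yb$ and $\sigma(z)=s(z)\leq\lambda$. The integral is thus at most $\pi_\sigma(\lambda)$.
\end{proof}

For a bundle $q$ and $\Delta\geq0$, let $q\oplus\Delta$ be the bundle in which every level is higher by $\Delta$:
\[
(q\oplus\Delta)_i:=h\big(u(q_i)+\Delta\big).
\]
This change is worth exactly $\Delta|\theta|$ to type $\theta$. Its expected value therefore depends on $F$ only through $\lambda(F)$. To see what it costs, define the normalized overage
\[
e_y(q):=\frac{|q|-Kh(y)}{Kh'(y)}\qquad(y>0).
\]
The overage charge under contract $y$ in \eqref{eq:menu} is $\lb\,e_y(q)$.

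\begin{lemma}\label{lem:upgrade}
If $1/u'$ is concave, then for all $q\in\R_+^K$, $y>0$ and $\Delta\geq0$, the bundle $q\oplus\Delta$ is well defined and $e_{y+\Delta}(q\oplus\Delta)\leq e_y(q)$.
\end{lemma}

\begin{proof}
Let $\rho:=1/u'$. Being concave, $\rho$ lies below an affine function. Hence $u$ is unbounded and $h$ is defined on all of $\R_+$. On $(0,\infty)$ we have $h'=\rho\circ h$. So $\ln h'$ is locally Lipschitz, and its right derivative at $y$ is $\rho'_+(h(y))$, which is nonincreasing. Thus $\ln h'$ is concave.

With $d_i:=u(q_i)-y\geq-y$,
\[
e_y(q)=\frac1K\sum_{i=1}^K\int_0^{d_i}\frac{h'(y+z)}{h'(y)}\,dz.
\]
Replacing $(y,q)$ by $(y+\Delta,q\oplus\Delta)$ leaves each $d_i$ unchanged. By concavity of $\ln h'$, it weakly lowers the integrand for $z>0$ and weakly raises it for $z<0$. Each integral therefore weakly falls, whatever the sign of $d_i$.
\end{proof}

\begin{lemma}\label{lem:menu}
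Let $\sigma$ be any schedule. If $1/u'$ is concave, the menu \eqref{eq:menu} satisfies $\Gamma\geq\pi_\sigma$ on $\Lambda$. For every $u$, the same is true of the mechanism in Theorem~\ref{thm:main}(ii) built from $\sigma$.
\end{lemma}

\begin{proof}
Fix $F$ with mean demand $\lambda$. Let $W(y)$ be the buyer's expected payoff from contract $y$, with $W(0)=0$.

We first check that he has a best contract. Since $\theta_i\leq1$, it is never optimal to buy overage while some service has $u'(q_i)<p(y)$. So we may restrict each $q_i$ to be at most $m(y):=\max\{\uq(y),u'^{-1}(p(y))\}$. This bound is uniform in $y$ because $p\geq c$, and it tends to $0$ as $y\downarrow0$ because $p(y)\to\infty$. The ex post payoff is continuous on $(0,\yb]$ by the maximum theorem, and it lies between $-\ut(y)$ and $Ku(m(y))$. By bounded convergence, $W$ is continuous on $[0,\yb]$. Let $y_F$ be its largest maximizer.

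We claim that
\begin{equation}\label{eq:increment}
W(y')-W(y)\geq\int_y^{y'}\big(\lambda-\sigma(z)\big)\,dz\qquad\text{for }0\leq y<y'\leq\yb.
\end{equation}
For $y=0$, the buyer obtains this by consuming every service at level $y'$. For $y>0$, let $q(\theta)$ be optimal under contract $y$ and put $\Delta=y'-y$. Under contract $y'$ he can choose $q(\theta)\oplus\Delta$, adding free units if its total falls short of $\uq(y')$. His expected gross utility rises by at least $\lambda\Delta$, and his base payment rises by $\int_y^{y'}\sigma$. By Lemma~\ref{lem:upgrade}, his overage charge does not rise in any state. This proves \eqref{eq:increment}.

Let $y_\lambda:=\sup\{y:\sigma(y)\leq\lambda\}$, with $y_\lambda=0$ if the set is empty. By \eqref{eq:increment}, $W$ is nondecreasing on $[0,y_\lambda]$, so $y_F\geq y_\lambda$. Since $p\geq c$ and $\sigma\geq C'$, profit in every state is at least
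\[
\ut(y_F)-C(y_F)=\int_0^{y_F}(\sigma-C')\geq\int_0^{y_\lambda}(\sigma-C')=\pi_\sigma(\lambda).
\]

For the second mechanism, $W(y)=\lambda y-\ut(y)$ for $y<\yb$, while $W(\yb)\geq\lambda\yb-\ut(\yb)$. So $W$ is upper semicontinuous and satisfies \eqref{eq:increment} for every $u$, and the preceding paragraph applies.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:menu} do not involve $\mG$. When $1/u'$ is concave, they show that every mechanism is matched or beaten by one committed spend menu at all mean demands simultaneously.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:upper} and~\ref{lem:menu}, \eqref{eq:value} holds with a supremum in place of the maximum, and (i) and (ii) hold for any schedule that attains it.

To show that one does, take a maximizing sequence $\sigma_n$. By Helly's selection theorem we may assume that it converges pointwise, and the limit $\sigma^\star$ is a schedule. For all $y$ and $\lambda$,
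\[
\limsup_n\big(\sigma_n(y)-C'(y)\big)\one\{\sigma_n(y)\leq\lambda\}\leq\big(\sigma^\star(y)-C'(y)\big)\one\{\sigma^\star(y)\leq\lambda\}.
\]
These functions are uniformly bounded, so Fatou's lemma gives $\int\pi_{\sigma^\star}dG\geq\limsup_n\int\pi_{\sigma_n}dG\geq V$ for every $G\in\mG$.

Now let $\mG=\{G\}$ and write $\overline G(s):=G([s,\lb])$. For every schedule,
\[
\int\pi_\sigma\,dG=\int_0^{\yb}\big(\sigma(y)-C'(y)\big)\,\overline G(\sigma(y))\,dy\leq\int_0^{\yb}M(y)\,dy.
\]
The objective in \eqref{eq:monopoly} is upper semicontinuous, so it has a largest maximizer. It remains to check that this maximizer is nondecreasing in $y$. Suppose the largest maximizers at $y<y'$ were $s>s'$. Both are feasible at both levels. Moving from $y$ to $y'$ raises the advantage of $s$ over $s'$ by $(C'(y')-C'(y))(\overline G(s')-\overline G(s))\geq0$. So $s$ is also a maximizer at $y'$, a contradiction.
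\end{proof}

With the lower prices of Proposition~\ref{prop:low}, a buyer may commit to less than $y_\lambda$. We show that the margin on his overage then covers the loss.

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Write $\sigma=\sigma^\star$ and $\pi=\pi_{\sigma^\star}$. The new price is continuous, is at least $c$, and tends to infinity as $y\downarrow0$. As in Lemma~\ref{lem:menu}, a buyer with mean $\lambda$ has a largest optimal contract $y$, and he yields at least $\pi(\lambda)$ if $y\geq y_\lambda$.

Suppose that $y<y_\lambda$, so that $s:=\sigma(y)<\lambda$. Then $y>0$, because $W(y_\lambda)\geq\int_0^{y_\lambda}(\lambda-\sigma)>0$. Let $Z$ be the expectation of $e_y(q(\theta))$ under his optimal plan. He pays $sZ$ for overage that costs $C'(y)Z$, so expected profit is $\pi(s)+(s-C'(y))Z$.

Take $y'\in(y,y_\lambda)$. He does not gain by choosing contract $y'$ and the plan $q(\theta)\oplus(y'-y)$, so Lemma~\ref{lem:upgrade} gives $\int_y^{y'}(\lambda-\sigma)\leq(\sigma(y')-s)Z$. By concavity of $\pi$,
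\[
\frac{\pi(\lambda)-\pi(s)}{\lambda-s}\leq\frac{\pi(\sigma(y'))-\pi(s)}{\sigma(y')-s}\leq Z\,\frac{\int_y^{y'}(\sigma-C')}{\int_y^{y'}(\lambda-\sigma)}.
\]
As $y'\downarrow y$, the right side tends to $Z(s-C'(y))/(\lambda-s)$. Expected profit is therefore at least $\pi(\lambda)$.
\end{proof}

\section{The Proof of Theorem \ref{thm:converse}}\label{sec:proof2}

We construct a buyer with a high mean whose efficient total usage equals the allowance intended for the buyer with a low mean. A pooled mechanism that offers this allowance cannot earn more from the former than from the latter.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The function $\rho=1/u'$ is continuous and not concave, so it is not midpoint concave. Choose $0<d<a$ with $\rho(a+d)+\rho(a-d)>2\rho(a)$, and put
\[
q^\circ:=(a+d,a-d,a,\dots,a),\qquad c:=\frac{1}{\rho(a+d)},\qquad\theta_i^\circ:=c\rho(q_i^\circ).
\]
Then $\theta^\circ\in\Theta$, and $q^\circ$ is the efficient bundle for $\theta^\circ$. Let
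\[
y_0:=u(a),\qquad\varphi:=C'(y_0)=cK\rho(a),\qquad\lambda_H:=|\theta^\circ|>\varphi,\qquad\lambda_L:=\frac{\varphi+\lambda_H}{2},
\]
and let $G$ be uniform on $\Lambda=\{\lambda_L,\lambda_H\}$. Apply \eqref{eq:value} to the schedule that equals $\lambda_L$ on $[0,y_0]$ and $\lambda_H$ above. This gives
\[
V\geq V_0:=\tfrac12\big(S(\varphi)+S(\lambda_H)\big)>S(\lambda_L),
\]
where the last inequality holds because $S'=(C')^{-1}$ is strictly increasing.

Take a pooled mechanism. Let the balanced buyer with mean $\lambda_L$ receive a total of $Kh(x)$ and pay $t$. By IR, $t\leq\lambda_Lx$, so
\[
\Gamma(\lambda_L)\leq t-C(x)\leq\lambda_Lx-C(x)\leq S(\lambda_L).
\]
Because the mechanism is pooled, the balanced buyer with mean $\lambda_H$ has payoff at least $\lambda_Hx-t\geq(\lambda_H-\lambda_L)x$. Hence $\Gamma(\lambda_H)\leq S(\lambda_H)-(\lambda_H-\lambda_L)x$, and
\begin{equation}\label{eq:first}
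\Pi\leq\tfrac12\big(\varphi x-C(x)+S(\lambda_H)\big).
\end{equation}

Next consider the buyer who is certain of $\theta^\circ$. Let $R(x)$ be the surplus he generates with the bundle $(h(x)/a)\,q^\circ$, whose total is $Kh(x)$. The function $R$ is continuous, and $R(y_0)$ is his efficient surplus. His payoff is at least $R(x)+C(x)-t\geq R(x)-S(\lambda_L)$. Hence $\Gamma(\lambda_H)\leq R(y_0)-R(x)+S(\lambda_L)$, and
\begin{equation}\label{eq:second}
\Pi\leq S(\lambda_L)+\tfrac12\big(R(y_0)-R(x)\big).
\end{equation}

On a small enough neighborhood of $y_0$, the supremum of the right side of \eqref{eq:second} is less than $V_0$. The right side of \eqref{eq:first} is strictly concave and has its maximum $V_0$ at $y_0$, so its supremum outside that neighborhood is also less than $V_0$. Thus $\Vp<V_0\leq V$. The last sentence of the theorem now follows from Theorem~\ref{thm:main}(i).
\end{proof}

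\section{The Proof of Theorem \ref{thm:ratio}}\label{sec:proof3}

By putting a whole allowance into one service, a buyer can raise its level by a factor of at most $K$ relative to an equal split. For part (i), we space commitments so that each upgrade remains worthwhile even then. For part (ii), we construct a utility function for which this spacing is unavoidable.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(i)]
Let $\sigma^\star$ and $M$ be given by \eqref{eq:monopoly}, and set $M=0$ beyond $\yb$. Fix $r>1$ and $z\in(0,\yb]$. Define
\[
b_0:=0,\qquad b_n:=\frac{Kz\,r^{n-1}}{r+K-1},\qquad\Delta_n:=\frac{b_n-b_{n-1}}{K},\qquad y_n:=b_{n-1}+\Delta_n\qquad(n\geq1).
\]
The sequence $y_n$ is increasing, and for $n\geq2$,
\begin{equation}\label{eq:grid}
y_n=zr^{n-2},\qquad\Delta_n=\frac{r-1}{r+K-1}\,y_n.
\end{equation}
Starting from no trade, $\uq_0=\ut_0=0$, offer one contract for each $n\geq1$ with $y_n\leq\yb$:
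\[
\uq_n:=\uq_{n-1}+K\Big[h\big(u(\uq_{n-1})+\Delta_n\big)-\uq_{n-1}\Big],\quad
\ut_n:=\ut_{n-1}+\Delta_n\sigma^\star(y_n),\quad
p_n:=u'\big(\uq_n/K\big).
\]
We have $u(\uq_n)\leq b_n$ by induction. Indeed, if $u(\uq_{n-1})\leq b_{n-1}$, the argument of $h$ is at most $y_n\leq\yb$, so $\uq_n$ is well defined. Adding the bracket to $\uq_{n-1}$ raises $u$ by $\Delta_n$. By concavity, adding it $K$ times raises $u$ by at most $K\Delta_n=b_n-b_{n-1}$. Convexity of $C$ then gives
\begin{equation}\label{eq:cost}
c\,(\uq_n-\uq_{n-1})=C\big(u(\uq_{n-1})+\Delta_n\big)-C\big(u(\uq_{n-1})\big)\leq\Delta_nC'(y_n).
\end{equation}

No type uses overage in this menu. If $|q|>\uq_n$, some $q_i$ exceeds $\uq_n/K$, so $\theta_iu'(q_i)<p_n$ and it pays to reduce $q_i$. Any bundle $q$ chosen under contract $n-1$ therefore has $|q|=\uq_{n-1}$, and all its levels are at most $u(\uq_{n-1})$. By convexity of $h$, raising one level by $\Delta_n$ requires no more units than the bracket above. Thus $|q\oplus\Delta_n|\leq\uq_n$.

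It follows that a buyer with mean $\lambda$ gains at least $\Delta_n(\lambda-\sigma^\star(y_n))$ by moving from contract $n-1$ to contract $n$. Since $\sigma^\star$ is nondecreasing, his largest optimal index is at least $n$ whenever $\sigma^\star(y_n)\leq\lambda$. By \eqref{eq:cost}, step $n$ adds at least $\Delta_n(\sigma^\star(y_n)-C'(y_n))\geq0$ to profit. Hence
\[
\Gamma(\lambda)\geq\sum_{n:\,y_n\leq\yb}\Delta_n\big(\sigma^\star(y_n)-C'(y_n)\big)\one\{\sigma^\star(y_n)\leq\lambda\}.
\]
Integrating against $G$, dropping the term $n=1$ and using \eqref{eq:grid}, we obtain
\[
\Vcs\geq\frac{r-1}{r+K-1}\sum_{j\geq0}zr^jM(zr^j)\qquad\text{for every }z\in(0,\yb].
\]
Put $z=\eta r^\omega$ with $0<\eta\leq\yb/r$, and integrate over $\omega\in[0,1]$. This yields
\[
\Vcs\geq\frac{r-1}{(r+K-1)\ln r}\int_\eta^{\yb}M(y)\,dy.
\]
Let $\eta\downarrow0$ and take the supremum over $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(ii)]
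Since $\gamma_1=1$, we may assume $K\geq2$.

\medskip\noindent\emph{Step 1: The environment.}
Fix an integer $N\geq2$ and a large number $B$. Put $\ell_n:=Be^{Bn}$ for $n=1,\dots,N$, and $A:=\ell_N$. Let $u$ be the inverse of
\[
h(v):=Av+e^{Bv}+e^{-(A+B)v}-2.
\]
We have $h(0)=h'(0)=0$, $h''>0$ and $h'(\infty)=\infty$, so $u$ satisfies the assumptions of the model. For $v\geq0$,
\begin{equation}\label{eq:h}
-1\leq e^{Bv}-2\leq h(v)-Av\leq e^{Bv}.
\end{equation}
Let $c:=1/(A+K\ell_N)$ and $\lambda_n:=cK(A+\ell_n)$. Let $G$ put mass $\kappa/(n\ell_n)$ on $\lambda_n$, where $\kappa$ is a normalizing constant, and let $\Lambda$ be its support.

Below, $o(\cdot)$ refers to $B\to\infty$ with $N$ and $K$ fixed, and is uniform over mechanisms. Both $e^{Bn}$ and $\ell_j$ for $j<n$ are $o(\ell_n)$.

For $y\leq n$ we have $C'(y)\leq\lambda_n$, so $M(y)\geq(\lambda_n-C'(y))\kappa/(n\ell_n)$. By \eqref{eq:h},
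\[
\int_{n-1}^n\big(\lambda_n-C'(y)\big)\,dy\geq cK(\ell_n-e^{Bn}-1).
\]
Summing over $n$ gives
\begin{equation}\label{eq:Vlow}
\frac{V}{cK\kappa}\geq\sum_{n=1}^N\frac1n-o(1)\geq\ln(N+1)-o(1).
\end{equation}

\medskip\noindent\emph{Step 2: Two bounds on profit.}
From now on, measure money in units of $cK$. Take a pooled mechanism and write $\Gamma_n$ for $\Gamma(\lambda_n)$ in these units. Call $n$ \emph{active} if $\Gamma_n>0$. For active $n$, let $Kh(x_n)$ be the total quantity of the balanced buyer with mean $\lambda_n$, and let $f_n\geq\Gamma_n$ be the profit from him. By IR, $f_n$ is at most the surplus he generates, so
\begin{equation}\label{eq:active}
0<f_n\leq(A+\ell_n)x_n-h(x_n)\leq\ell_nx_n-e^{Bx_n}+2.
\end{equation}
The last expression decreases in $x_n$ beyond $n$, and for large $B$ it is negative at $n+1$. Thus $x_n\leq n+1$ and $f_n\leq(N+1)\ell_n+1$.

Let $a_n$ be the largest $x_j$ over active $j\leq n$, and $a_n=0$ if there is none. Then $a_{n-1}\leq n$. Consider any buyer with mean $\lambda_n$ who is certain of his type. His payoff is at least the surplus of any bundle with total $Kh(a_{n-1})$, less $o(\ell_n)$. If $a_{n-1}=0$, this is IR. Otherwise it holds because the mechanism is pooled and sells that total at a profit $f_j=o(\ell_n)$ for some $j<n$. We apply this observation to two buyers, for each active $n$.

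The first is the balanced buyer. By \eqref{eq:active}, he generates surplus at most $\ell_na_n+1$. By \eqref{eq:h}, the bundle with all levels equal to $a_{n-1}$ has surplus at least $\ell_na_{n-1}-e^{Bn}$. Profit is surplus minus payoff, so
\begin{equation}\label{eq:bal}
\Gamma_n/\ell_n\leq a_n-a_{n-1}+o(1).
\end{equation}

The second is certain of $\theta=c\,(A+K\ell_n,A,\dots,A)\in\Theta$, which also has $|\theta|=\lambda_n$. For him, the surplus from levels $v_1,\dots,v_K$ is
\[
\ell_nv_1-\frac1K\sum_i\big(h(v_i)-Av_i\big)\leq\ell_nv_1-\frac{e^{Bv_1}}{K}+2.
\]
The right side is maximized at $v_1=n+(\ln K)/B$, so his surplus is at most $n\ell_n+o(\ell_n)$.

Now allocate the total $Kh(a_{n-1})$ by giving service $1$ the level $v_1=\min\{n,u(Kh(a_{n-1}))\}$ and dividing the rest equally among the other services. Since $v_1\geq a_{n-1}$, the other levels are at most $a_{n-1}\leq n$. So this bundle has surplus at least $\ell_nv_1-e^{Bn}$. If $v_1<n$, then \eqref{eq:h} gives
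\[
Av_1+e^{Bn}\geq h(v_1)=Kh(a_{n-1})\geq KAa_{n-1}-K,
\]
and so $v_1\geq Ka_{n-1}-o(1)$. In either case $v_1\geq\min\{n,Ka_{n-1}\}-o(1)$. Therefore
\begin{equation}\label{eq:unbal}
\Gamma_n/\ell_n\leq(n-Ka_{n-1})^++o(1).
\end{equation}

\medskip\noindent\emph{Step 3: Summation.}
Let $D_n:=\min\{a_n-a_{n-1},(n-Ka_{n-1})^+\}\geq0$. By \eqref{eq:bal} and \eqref{eq:unbal}, $\Gamma_n/\ell_n\leq D_n+o(1)$ for active $n$. The same bound is trivial for inactive $n$.

We bound $\sum_nD_n/n$. The terms with $a_n<1$ sum to at most $1$, since $D_n\leq a_n-a_{n-1}$. At most one term has $a_{n-1}<1\leq a_n$, and it is at most $1$. If $a_{n-1}\geq1$ and $D_n>0$, then $n\geq Ka_{n-1}+D_n$. With $r_n:=a_n/a_{n-1}>1$, this gives
\[
\frac{D_n}{n}\leq\frac{D_n}{Ka_{n-1}+D_n}\leq\frac{r_n-1}{r_n+K-1}\leq\gamma_K\ln\frac{a_n}{a_{n-1}}.
\]
Because $a_n$ is nondecreasing and $a_N\leq N+1$, these terms sum to at most $\gamma_K\ln(N+1)$.

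In the original units, the guarantee of the mechanism is $cK\kappa\sum_n\Gamma_n/(n\ell_n)$. Hence
\[
\frac{\Vp}{cK\kappa}\leq2+\gamma_K\ln(N+1)+o(1).
\]
Together with \eqref{eq:Vlow}, this gives $\Vp/V\leq\gamma_K+2/\ln(N+1)+o(1)$. Choose $N$ large, and then $B$ large.
\end{proof}

\section{Conclusion}

When $1/u'$ is concave, the robust optimality of committed spend pricing does not depend on the seller knowing her customer's mean demand. She can screen customers through the size of their commitments, let each of them use his allowance freely, and still obtain the best possible guarantee. With several services, this holds for all costs and priors only under that condition. For other utility functions and a single prior, pooled allowances secure the share $\gamma_K$ of the optimal guarantee, and in the worst case no more. A seller who wants the full guarantee can obtain it by fixing the composition of her smaller contracts.

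We have kept the assumption that all services share one utility function and one cost. It remains open how usage should be weighted when they differ, and what the lowest optimal overage prices are for a general prior.

\end{document}
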